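# Ranges of square roots along a linear pencil beyond its interval of positiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be bounded selfadjoint operators such that $P(\lambda)=A+\lambda B$ is positive semidefinite exactly on a compact interval $[\lambda_-,\lambda_+]$, with $\lambda_-<\lambda_+$. The range of $P(\lambda)^{1/2}$ is known to be constant on $(\lambda_-,\lambda_+)$. We determine all possible sets of complex parameters at which the range of $|P(\lambda)^*|^{1/2}$ keeps this value. They are the countable unions of polynomially convex compact sets which are invariant under conjugation and meet $[\lambda_-,\lambda_+]$ in $(\lambda_-,\lambda_+)$. We also find all patterns of inclusions among these ranges along the real line, where they are very restricted, and along the vertical half-line issuing from the midpoint of the interval, where every $F_\sigma$ preorder occurs. In these constructions the value of the pencil at the midpoint can be any positive semidefinite operator with non-closed range.

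## 1. Introduction

This paper deals with the following question about linear operator pencils.

**Problem 1.** Let $A$ and $B$ be bounded selfadjoint operators on a Hilbert space $\mathcal H$, and put $P(\lambda)=A+\lambda B$. Suppose that
$$I_\geq(A,B)=\{\lambda\in\mathbb R: P(\lambda)\geq0\}$$
is a compact interval $[\lambda_-,\lambda_+]$ with $\lambda_-<\lambda_+$. Describe the ways in which the operator range
$$\mathcal R(\lambda)=R\big(|P(\lambda)^*|^{1/2}\big)$$
can depend on $\lambda\in\mathbb C$.

Inside the interval $\mathcal R(\lambda)=R(P(\lambda)^{1/2})$. This case was treated by Gonzalez Zerbo, Maestripieri and Martínez Pería in their study of quadratic programming with a quadratic constraint. They proved that $\mathcal R(\lambda)$ is constant on $(\lambda_-,\lambda_+)$, and that this common range contains $\mathcal R(\lambda_\pm)$ [7, Corollary 3.6]. Their results on closed ranges and on the variation of the regularization parameter rest on this invariance. We want to know how far it can reach.

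Outside the interval the question meets two classical ones. For non-real $\lambda$, a scalar multiple of $P(\lambda)$ is accretive, and $\mathcal R(\lambda)$ is the range of its square root. If $P(\lambda)$ is injective, invariance at $\lambda$ is Kato's square root property for a multiple of $P(\lambda)^{-1}$. For real $\lambda$ outside the interval, it corresponds to the domain stability condition for indefinite forms.

Both properties can fail; see McIntosh [13] for the first and [8] for the second. The version of McIntosh's example in [3, §3] is a linear pencil for which the square root estimate is not uniform on any disc around the origin. Further examples, including continuous families, are given in [2]. Sufficient conditions for Kato's property, and their sharpness, are studied in [4]. We know of no earlier description of the set of parameters of a pencil at which either property holds.

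We now outline the contents, normalizing the interval to $[-1,1]$. Section 2 collects notation and classical tools. In Section 3 we prove that
$$E_=(A,B)=\{\lambda\in\mathbb C:\mathcal R(\lambda)=\mathcal R(0)\}$$
is invariant under conjugation, meets $[-1,1]$ in $(-1,1)$, and is a countable union of polynomially convex compact sets. We also show that $\mathcal R(\mu)\subseteq\mathcal R(\lambda)$, with $\mu\neq\lambda$ both real, forces $\mathcal R(\lambda)=\mathcal R(0)$.

Section 4 contains the main construction. It produces Hermitian matrix pencils $I+\lambda G$ whose triangular factors have a prescribed size, as a function of $\lambda$, on a compact subset of $\mathbb C\setminus\{\pm1\}$.

In Section 5 these matrices are assembled into operator pencils. Orthogonal sums of matrices, lacunary diagonal weights and the unboundedness of triangular truncation are the ingredients of McIntosh's examples [13, 3]. The new point is the control from above and below at all parameters simultaneously. For every $A\geq0$ with non-closed range, we show that a suitable $B$ realizes any of the following:

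- any set $E_=(A,B)$ allowed by the three conditions above (Theorem 5.4);
- any pattern of inclusions on the real line allowed by Section 3 (Theorem 5.5);
- any $F_\sigma$ preorder on $[0,\infty)$, as the relation $\mathcal R(is)\subseteq\mathcal R(it)$ (Theorem 5.8).

For instance, the ranges of $(A+isB)^{1/2}$ and $(A+itB)^{1/2}$, $s,t\geq0$, may coincide exactly when $s-t$ is rational. Section 6 draws a consequence for the regularization problem of [7].

## 2. Preliminaries

All Hilbert spaces are complex. We write $\mathcal L(\mathcal H)$ for the bounded operators on $\mathcal H$ and $\mathcal L(\mathcal H)^+$ for the positive semidefinite ones. The range and the spectrum of $T$ are $R(T)$ and $\sigma(T)$, and $|T|=(T^*T)^{1/2}$. We use Douglas' theorem [5] in the following form.

**Theorem 2.1.** *For $T_1,T_2\in\mathcal L(\mathcal H)$, the inclusion $R(T_1)\subseteq R(T_2)$ holds if and only if $T_1T_1^*\leq c\,T_2T_2^*$ for some $c>0$.*

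An operator $T\in\mathcal L(\mathcal H)$ is accretive if $T+T^*\geq0$. Its square root is
$$T^{1/2}=\frac1\pi\int_0^\infty t^{-1/2}\,T(t+T)^{-1}\,dt. \tag{2.1}$$
The integrand has norm at most $t^{-1/2}\min\{2,\|T\|/t\}$. The next result is a special case of Kato's extension of the Heinz inequality [10].

**Theorem 2.2.** *There is an absolute constant $\kappa$ with the following property. If $T_1,T_2\in\mathcal L(\mathcal H)$ are accretive and $\|T_1x\|\leq\|T_2x\|$ for all $x$, then $\|T_1^{1/2}x\|\leq\kappa\|T_2^{1/2}x\|$ for all $x$.*

Thus $\|T^{1/2}x\|$ and $\||T|^{1/2}x\|$ are comparable when $T$ is accretive. Applying this to $T^*$ gives $R(T^{1/2})=R(|T^*|^{1/2})$.

We also need the following form of the classical Heinz inequality.

**Lemma 2.3.** *Let $T_1=STS'$, where $T,S,S'\in\mathcal L(\mathcal H)$ and $S,S'$ are invertible. Then*
$$\frac{1}{\|S\|\,\|S'^{-1}\|}\,S|T^*|S^*\leq|T_1^*|\leq\|S^{-1}\|\,\|S'\|\;S|T^*|S^*.$$

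*Proof.* The positive operator $C=S^{-1}|T_1^*|(S^*)^{-1}$ satisfies
$$C^2\leq\|S^{-1}\|^2\,S^{-1}T_1T_1^*(S^*)^{-1}\leq\|S^{-1}\|^2\|S'\|^2\,TT^*.$$
Operator monotonicity of the square root gives the upper bound. The lower bound is the upper bound for $T=S^{-1}T_1S'^{-1}$. ∎

A subset of $\mathbb C$ is *symmetric* if it is invariant under conjugation. A compact subset of $\mathbb C$ is polynomially convex if and only if its complement is connected. This property is preserved by intersections and by finite disjoint unions.

Following [1], a countable union of polynomially convex compact sets is called *$\sigma$-convex*. Open sets, countable sets and $F_\sigma$ subsets of $\mathbb R$ are $\sigma$-convex. The Sierpiński triangle is not [1, Example 3.11].

Throughout the paper,
$$w=w(\lambda)=\frac{\lambda}{1+\lambda}.$$

**Proposition 2.4.** *Let $K\subseteq\mathbb C\setminus\{-1\}$ be compact, symmetric and polynomially convex. If $f$ is holomorphic near $K$ and $f(\bar\lambda)=\overline{f(\lambda)}$ on $K$, then $f$ is a uniform limit on $K$ of functions $p(w(\lambda))$, with $p$ a real polynomial.*

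This is Runge's theorem with the pole placed at $-1$, followed by taking real parts of the coefficients.

## 3. Restrictions on the ranges along a pencil

A real affine change of parameter reduces Problem 1 to the following situation.

**Hypotheses 3.1.** *$A,B\in\mathcal L(\mathcal H)$ are selfadjoint and $I_\geq(A,B)=[-1,1]$.*

We assume this throughout the section. Since $-A\leq B\leq A$, there is a unique selfadjoint contraction $G$ on $\overline{R(A)}$ such that
$$P(\lambda)=A^{1/2}(I+\lambda G)A^{1/2}. \tag{3.1}$$
For a pencil of this form, $I_\geq(A,B)=[-1,1]$ means that $\pm1\in\sigma(G)$. Besides $E_=(A,B)$, we consider
$$E_\subseteq(A,B)=\{\lambda\in\mathbb C:\mathcal R(\lambda)\subseteq\mathcal R(0)\},\qquad \Sigma(A,B)=\{\lambda\in\mathbb C: I+\lambda G\text{ is not invertible}\}.$$
The set $\Sigma(A,B)$ is a closed subset of $\mathbb R$ which meets $[-1,1]$ in $\{\pm1\}$.

Put $\|x\|_\lambda=\||P(\lambda)^*|^{1/2}x\|$. By Theorem 2.1,
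$$\mathcal R(\mu)\subseteq\mathcal R(\lambda)\iff\|\cdot\|_\mu\leq n\|\cdot\|_\lambda\ \text{ for some }n\in\mathbb N. \tag{3.2}$$
Since $\lambda\mapsto\|x\|_\lambda$ is continuous, the pairs $(\mu,\lambda)$ satisfying (3.2) form an $F_\sigma$ subset of $\mathbb C^2$. Also $[-1,1]\subseteq E_\subseteq(A,B)$, because $0\leq P(\lambda)\leq2A$ there.

The next lemma adapts a duality principle of Lions [12] and Kato [11].

**Lemma 3.2.** *If $\mathcal R(0)\subseteq\mathcal R(\bar\lambda)$, then $\mathcal R(\lambda)\subseteq\mathcal R(0)$. Moreover,*
$$E_=(A,B)=\{\lambda\in\mathbb C\setminus\Sigma(A,B):\ \lambda,\bar\lambda\in E_\subseteq(A,B)\}. \tag{3.3}$$

*Proof.* Let $P=P(\lambda)$, so that $P^*=P(\bar\lambda)$. The polar decomposition gives $P=|P^*|^{1/2}W|P|^{1/2}$, where $W$ maps $\overline{R(|P|)}$ isometrically onto $\overline{R(|P^*|)}$. Hence
$$\|y\|_\lambda=\sup_{\|x\|_{\bar\lambda}\leq1}|\langle Px,y\rangle|,\qquad \|x\|_{\bar\lambda}=\sup_{\|y\|_\lambda\leq1}|\langle Px,y\rangle|.$$
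On the other hand, (3.1) gives
$$\|(I+\lambda G)A^{1/2}x\|=\sup_{\|y\|_0\leq1}|\langle Px,y\rangle|.$$

If $\|\cdot\|_0\leq n\|\cdot\|_{\bar\lambda}$, the first identity yields $\|\cdot\|_\lambda\leq n\|I+\lambda G\|\,\|\cdot\|_0$. This proves the first assertion.

If $\|\cdot\|_\lambda\leq n\|\cdot\|_0$, the other two identities yield $\|(I+\lambda G)A^{1/2}x\|\leq n\|x\|_{\bar\lambda}$. So the converse of the first assertion holds for $\lambda\notin\Sigma(A,B)$, and the two sides of (3.3) agree outside $\Sigma(A,B)$.

Finally, let $\lambda\in E_=(A,B)$ be real. The last two identities show that $\|(I+\lambda G)A^{1/2}x\|$ is comparable to $\|x\|_\lambda$, and hence to $\|A^{1/2}x\|$. Thus the selfadjoint operator $I+\lambda G$ is bounded below, and $\lambda\notin\Sigma(A,B)$. ∎

**Proposition 3.3.** *The set $E_=(A,B)$ is symmetric and $\sigma$-convex, and it meets $[-1,1]$ in $(-1,1)$.*

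*Proof.* In view of (3.3), only $\sigma$-convexity needs proof. For $\pm\operatorname{Im}\lambda>0$ put $T(\lambda)=\pm i\lambda^{-1}P(\lambda)$. Its real part is $|\operatorname{Im}\lambda|\,|\lambda|^{-2}A$, so it is accretive. By (2.1), $T(\lambda)^{1/2}$ is holomorphic on $\mathbb C\setminus\mathbb R$. By Theorem 2.2, $\|T(\lambda)^{1/2}x\|$ is comparable to $|\lambda|^{-1/2}\|x\|_{\bar\lambda}$.

Cover $\mathbb C\setminus\mathbb R$ by countably many closed discs $\Delta\subseteq\mathbb C\setminus\mathbb R$. Then $\{\lambda\notin\mathbb R:\bar\lambda\in E_\subseteq(A,B)\}$ is the union of the compact sets
$$\{\lambda\in\Delta:\ \|T(\lambda)^{1/2}x\|\leq n\|x\|_0\text{ for all }x\in\mathcal H\},\qquad n\in\mathbb N.$$
By the maximum principle, the complement of such a set has no bounded component. So the union is $\sigma$-convex.

By (3.3), $E_=(A,B)\setminus\mathbb R$ is the intersection of this union with its conjugate, and is therefore $\sigma$-convex. The remaining part $E_=(A,B)\cap\mathbb R$ is an $F_\sigma$ subset of $\mathbb R$. ∎

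**Proposition 3.4.** *Let $\mu\neq\lambda$ be real. Then $\mathcal R(\mu)\subseteq\mathcal R(\lambda)$ if and only if*
$$\mu\in E_\subseteq(A,B)\quad\text{and}\quad\lambda\in E_\subseteq(A,B)\setminus\Sigma(A,B).$$

*Proof.* By (3.3), the condition on $\lambda$ says that $\mathcal R(\lambda)=\mathcal R(0)$, so sufficiency is clear. Conversely, if $|P(\mu)|\leq c|P(\lambda)|$, then
$$A=\frac{\mu P(\lambda)-\lambda P(\mu)}{\mu-\lambda}\leq\frac{|\mu|+c|\lambda|}{|\mu-\lambda|}\,|P(\lambda)|.$$
Hence $\mathcal R(0)\subseteq\mathcal R(\lambda)$, and Lemma 3.2 gives equality. It follows that $\mathcal R(\mu)\subseteq\mathcal R(0)$. ∎

**Remark 3.5.** If $R(A)$ is closed, then $\mathcal R(\lambda)\subseteq\overline{R(P(\lambda))}\subseteq\mathcal R(0)$ for all $\lambda$. In this case $E_=(A,B)=\mathbb C\setminus\Sigma(A,B)$. So the assumption in Section 5 that $R(A)$ is not closed cannot be dropped.

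## 4. Matrix pencils with prescribed triangular factors

For a real polynomial $p$ and $\lambda\neq\pm1$, define
$$h_{1,p}(\lambda)=\operatorname{Im}\big(w\,p(w)\big),\qquad h_{2,p}(\lambda)=\left|\operatorname{Im}\frac{\lambda\,p(w)}{\sqrt{1-\lambda^2}}\right|.$$
The second function does not depend on the choice of the square root. Our aim is to build matrix pencils whose lower triangular factors grow exponentially with these functions.

From now on, $c(\lambda)$ denotes a continuous function from $\mathbb C\setminus\{\pm1\}$ to $[1,\infty)$. It may change from line to line, but **it depends on no other data**. In particular, it does not depend on the polynomials, compact sets or matrix sizes below. For nonnegative numbers or positive semidefinite matrices, $\alpha\asymp\beta$ means $c(\lambda)^{-1}\alpha\leq\beta\leq c(\lambda)\alpha$.

### 4.1. Two facts about triangular matrices

The first lemma concerns the classical nilpotent matrix with small imaginary part; compare [9].

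**Lemma 4.1.** *Given $N\geq2$, let $\varepsilon=\big(\sum_{k=1}^{N-1}1/k\big)^{-1}$. Let $Z$ be the $N\times N$ matrix with $Z_{jk}=\varepsilon/(j-k)$ for $j>k$ and $Z_{jk}=0$ otherwise. Write $Z=X+i\varepsilon Y$, with $X$ and $Y$ Hermitian. Then*
$$1-\varepsilon\leq\|X\|\leq1,\qquad\|Y\|\leq\frac\pi2,\qquad\|XY-YX\|\leq\frac{\pi^2}{2}\,\varepsilon.$$

*Proof.* The matrix $Z$ is a convex combination of powers of the shift, so $\|X\|\leq\|Z\|\leq1$. For $e=N^{-1/2}(1,\dots,1)$ we have $\langle Xe,e\rangle=1-\varepsilon(N-1)/N$.

By Hilbert's inequality, the matrix on $\ell^2(\mathbb Z)$ with zero diagonal and off-diagonal entries $1/(j-k)$ has norm at most $\pi$. Since $2iY$ is a submatrix of it, $\|Y\|\leq\pi/2$.

For $1\leq j,k\leq N$, the substitution $l\mapsto j+k-l$ shows that
$$\sum_{l>\max\{j,k\}}\frac1{(l-j)(l-k)}=\sum_{l<\min\{j,k\}}\frac1{(l-j)(l-k)},$$
where $l$ runs over the integers. Restricted to $1\leq l\leq N$, these sums are $\varepsilon^{-2}(Z^*Z)_{jk}$ and $\varepsilon^{-2}(ZZ^*)_{jk}$. Therefore
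$$Z^*Z-ZZ^*=\varepsilon^2(H_-^*H_--H_+^*H_+),$$
where $H_-$ and $H_+$ have entries $1/(l-j)$, with rows $l\leq0$ and $l>N$, respectively. Both have norm at most $\pi$, so $\|Z^*Z-ZZ^*\|\leq\pi^2\varepsilon^2$. It remains to note that $Z^*Z-ZZ^*=2i\varepsilon(XY-YX)$. ∎

The second is a matrix version of the standard factorization near the identity; see [6].

**Lemma 4.2.** *Let $H$ be an $n\times n$ matrix, $n\geq2$, with $\eta:=\lceil\log_2n\rceil\,\|H\|\leq1/4$. Then $I+H=L_1U_1$, where $L_1$ is lower triangular, $U_1$ is upper triangular, and $\|L_1-I\|,\|U_1-I\|\leq3\eta$.*

*Proof.* Let $\mathcal T(M)$ be the strictly lower triangular part of $M$. Repeated bisection of the index set writes $\mathcal T(M)$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of blocks of $M$ with disjoint rows and columns. Hence $\|\mathcal T\|\leq\lceil\log_2n\rceil$.

So $V\mapsto-\mathcal T(H+VH)$ is a contraction. Its fixed point $V$ is strictly lower triangular, and $\|V\|\leq4\eta/3$. The matrix $U_1=(I+V)(I+H)$ satisfies $\mathcal T(U_1)=0$. Taking $L_1=(I+V)^{-1}$ gives the factorization and the bounds. ∎

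### 4.2. A factorization with an auxiliary variable

Put $J_1=1$ and $J_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The essential feature of the next lemma is that both expressions in (4.1) are affine in $\lambda$. Primes denote derivatives in the auxiliary variable $\tau$.

**Lemma 4.3.** *Let $m\in\{1,2\}$, let $p$ be a real polynomial, and let $\Lambda\subseteq\mathbb C\setminus\{\pm1\}$ be compact. There exist*

- *a scalar entire function $a$ and a diagonal $m\times m$ entire function $g$, both real on $\mathbb R$ and independent of $\lambda$;*
- *a convex open neighbourhood $\mathcal U$ of $[-1,1]$ in $\mathbb C$;*
- *for each $\lambda\in\Lambda$, holomorphic functions $F,\tilde F:\mathcal U\to GL_m(\mathbb C)$ which, together with their inverses, are bounded uniformly in $\lambda\in\Lambda$,*

*such that*
$$F\tilde F=I+\lambda g,\qquad i(F'\tilde F-F\tilde F')=2\lambda aJ_m. \tag{4.1}$$
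*Moreover, for $\lambda\in\Lambda$ and $\tau\in[-1,1]$:*

*i) $\|g(\tau)\|<1$ and $\|(I+\lambda g(\tau))^{-1}\|\leq c(\lambda)$;*

*ii) $F(0)=\tilde F(0)$ is diagonal, and its diagonal entries have modulus $\asymp1$;*

*iii) $\|F(\tau)\|\asymp\exp\big(\tau^2h_{m,p}(\lambda)\big)$.*

*Proof.* Write $p(x)=\sum_{k=0}^dp_kx^k$ and $(1-x)^{-1/m}=\sum_{k\geq0}\alpha_kx^k$, so that $0<\alpha_k\leq1$. Let $v(x)=2+\cos x$. The functions $1,v,\dots,v^d$ are linearly independent. Hence there are real trigonometric polynomials $b_0,\dots,b_d$ such that, for $0\leq k,l\leq d$, the mean of $b_kv^l$ over a period is $1$ if $k=l$ and $0$ otherwise.

We use two parameters, to be fixed below: $\omega>0$, and $\delta\in(0,1/4)$ with $8\delta|\lambda|\leq|1\pm\lambda|$ on $\Lambda$. Put
$$b=\sum_{k=0}^d\frac{p_k}{\alpha_k\delta^k}\,b_k,\qquad a(\tau)=2\tau\,b(\omega\tau),\qquad u(\tau)=\delta\,v(\omega\tau).$$
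Let $\mathcal U$ be a bounded convex open neighbourhood of $[-1,1]$ on which $|u|<4\delta$. Then $|uw|\leq1/2$ on $\mathcal U\times\Lambda$.

For each $\lambda$ fix values of $\sqrt{1+\lambda}$ and $\sqrt{1-\lambda}$; no continuity in $\lambda$ is needed. With principal branches for the remaining roots, set
$$r_1(\tau)=\sqrt{1+\lambda}\,\big(1-u(\tau)w\big)^{1/2},\qquad r_2=\sqrt{1-\lambda}\,\Big(1+\frac{\delta\lambda}{1-\lambda}\Big)^{1/2}.$$
If $m=1$, let $g=1-u$ and $r=r_1$. If $m=2$, let $g=\operatorname{diag}(1-u,\,\delta-1)$ and $r=\operatorname{diag}(r_1,r_2)$. In both cases
$$r^2=I+\lambda g,\qquad rJ_mr=r_1r_mJ_m,\qquad\|r^{\pm1}\|\leq c(\lambda).$$
Define
$$\phi(\tau)=\int_0^\tau\frac{\lambda\,a(s)}{r_1(s)r_m(s)}\,ds,\qquad F=r\,e^{-i\phi J_m},\qquad\tilde F=e^{i\phi J_m}\,r.$$
Then $F\tilde F=r^2$. Since $r$ commutes with $r'$,
$$i(F'\tilde F-F\tilde F')=2\phi'\,rJ_mr=2\lambda aJ_m.$$
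This proves (4.1). The uniform bounds and items i) and ii) follow from the definitions, for any fixed $\delta$ and $\omega$.

It remains to choose $\delta$ and $\omega$ so that iii) holds. If $m=1$, put $\chi=w$ and $\beta=1$. If $m=2$, put
$$\chi=\frac{\lambda}{\sqrt{1+\lambda}\sqrt{1-\lambda}},\qquad\beta=\Big(1+\frac{\delta\lambda}{1-\lambda}\Big)^{-1/2}.$$
For $\tau\in[-1,1]$ we then have
$$\phi(\tau)=\chi\beta\int_0^\tau2s\,f(\omega s)\,ds,\qquad f(x)=b(x)\big(1-\delta v(x)w\big)^{-1/m}.$$

Expand the last factor in its power series, and let $f_0$ be the mean of the periodic function $f$. The terms of order at most $d$ contribute exactly $p(w)$ to $f_0$. The others contribute at most
$$\|b\|_\infty\sum_{l>d}(3\delta|w|)^l=O(\delta),$$
because $\|b\|_\infty=O(\delta^{-d})$. Also $\beta=1+O(\delta)$. These estimates are uniform on $\Lambda$, so we can fix $\delta$ with $|\chi\beta f_0-\chi p(w)|\leq1/2$ on $\Lambda$.

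Now $f-f_0$ has a primitive which is bounded on $\mathbb R$, uniformly in $\lambda\in\Lambda$. Integration by parts gives
$$\int_0^\tau2s\,f(\omega s)\,ds=\tau^2f_0+O(1/\omega).$$
So for $\omega$ large enough,
$$|\phi(\tau)-\tau^2\chi\,p(w)|\leq1,\qquad\tau\in[-1,1],\ \lambda\in\Lambda.$$
Since $|e^{-i\phi}|=e^{\operatorname{Im}\phi}$ and $\|e^{-i\phi J_2}\|=e^{|\operatorname{Im}\phi|}$, item iii) follows. ∎

### 4.3. The matrix pencils

We now substitute $Z$ for the variable of $F$, and $Z^*$ for that of $\tilde F$. By (4.1), the product is a linear pencil up to an error $O(\varepsilon^2)$. Lemma 4.2 absorbs this error, because $\log N=O(1/\varepsilon)$.

**Proposition 4.4.** *Let $m$, $p$ and $\Lambda$ be as in Lemma 4.3. There exist a Hermitian matrix $G$ with $\|G\|\leq1$ and factorizations*
$$I+\lambda G=L(\lambda)U(\lambda),\qquad\lambda\in\Lambda,$$
*with the following properties.*

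*i) $L(\lambda)$ is lower triangular and $U(\lambda)$ is upper triangular. Both are bounded on $\Lambda$, and their diagonal entries have modulus $\asymp1$.*

*ii) If $m=1$, there is a matrix $Q$, independent of $\lambda$, with $0\leq Q\leq I$, $\|Q\|\geq1/2$ and*
$$L(\lambda)L(\lambda)^*\asymp\exp\big(2h_{1,p}(\lambda)Q\big).$$

*iii) If $m=2$, then $G^2=I$ and there is $\theta\in[1/2,1]$, independent of $\lambda$, with*
$$\|L(\lambda)\|\asymp\exp\big(\theta\,h_{2,p}(\lambda)\big).$$

*Proof.* Fix the data given by Lemma 4.3, and a contour $\mathcal C$ in $\mathcal U$ winding once around $[-1,1]$. Take $Z=X+i\varepsilon Y$ from Lemma 4.1 and let $N\to\infty$. The constants in the $O$-terms may depend on the fixed data, but not on $N$ or on $\lambda\in\Lambda$.

For a holomorphic $m\times m$ matrix function $\Phi$ on $\mathcal U$ and $M\in\{X,Z,Z^*\}$, put
$$\Phi(M)=\frac1{2\pi i}\int_{\mathcal C}(\zeta-M)^{-1}\otimes\Phi(\zeta)\,d\zeta.$$
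This acts on $\mathbb C^N\otimes\mathbb C^m$, with the basis ordered lexicographically, and it is multiplicative in $\Phi$. We write $Y$ also for $Y\otimes I$.

On $\mathcal C$ the resolvent of $X$ is bounded independently of $N$. By Lemma 4.1, it commutes with $Y$ up to $O(\varepsilon)$. The Neumann series therefore gives
$$(\zeta-X\mp i\varepsilon Y)^{-1}=(\zeta-X)^{-1}\pm i\varepsilon Y(\zeta-X)^{-2}+O(\varepsilon^2).$$
Consequently, if $\Phi$ is uniformly bounded on $\mathcal C$, then $\Phi(X)$ commutes with $Y$ up to $O(\varepsilon)$, and
$$\Phi(X\pm i\varepsilon Y)=\Phi(X)\pm i\varepsilon Y\Phi'(X)+O(\varepsilon^2). \tag{4.2}$$
From (4.1) and (4.2),
$$F(Z)\tilde F(Z^*)=(F\tilde F)(X)+i\varepsilon Y\,(F'\tilde F-F\tilde F')(X)+O(\varepsilon^2)=I+\lambda G_0+O(\varepsilon^2),$$
where
$$G_0=g(X)+\varepsilon\big(Ya(X)+a(X)Y\big)\otimes J_m.$$
The matrix $G_0$ is Hermitian and independent of $\lambda$. By Lemma 4.3 i), for large $N$,
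$$\|G_0\|<1\quad\text{and}\quad\|(I+\lambda G_0)^{-1}\|\leq c(\lambda)\quad\text{on }\Lambda. \tag{4.3}$$

Applying (4.2) to $F^{-1}$ and $\tilde F^{-1}$ shows that $F(Z)^{-1}$ and $\tilde F(Z^*)^{-1}$ are $O(1)$. Hence
$$I+\lambda G_0=F(Z)(I+H)\tilde F(Z^*),\qquad\|H\|=O(\varepsilon^2).$$
As $\log_2(mN)=O(1/\varepsilon)$, Lemma 4.2 gives $I+H=L_1U_1$ with $L_1,U_1=I+O(\varepsilon)$. Put
$$L_0=F(Z)L_1,\qquad U_0=U_1\tilde F(Z^*).$$

Since $Z$ is strictly lower triangular and $F(0)$ is diagonal, $F(Z)=\sum_kZ^k\otimes F^{(k)}(0)/k!$ is lower triangular with diagonal $I\otimes F(0)$. Likewise, $\tilde F(Z^*)$ is upper triangular with the same diagonal. So $I+\lambda G_0=L_0U_0$ satisfies i) for large $N$.

Moreover, $L_0=F(X)(I+O(\varepsilon))$. Fix $N$ so large that, in addition to the above, $\|X\|^2\geq1/2$ and
$$\tfrac14F(X)F(X)^*\leq L_0L_0^*\leq4F(X)F(X)^*\quad\text{on }\Lambda.$$
The matrix $F(X)$ is unitarily equivalent to the direct sum of the matrices $F(\tau)$ over the eigenvalues $\tau$ of $X$.

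If $m=1$, Lemma 4.3 iii) now gives ii), with $G=G_0$, $L=L_0$, $U=U_0$ and $Q=X^2$.

If $m=2$, it gives $\|L_0\|\asymp\exp(\theta h_{2,p}(\lambda))$ with $\theta=\|X\|^2$. To obtain $G^2=I$ we pass to the Halmos dilation. With $C=(I-G_0^2)^{1/2}$ and $M=I+\lambda G_0$, let
$$G=\begin{pmatrix}G_0&C\\C&-G_0\end{pmatrix},\quad L=\begin{pmatrix}L_0&0\\\lambda CM^{-1}L_0&I\end{pmatrix},\quad U=\begin{pmatrix}U_0&\lambda L_0^{-1}C\\0&(1-\lambda^2)M^{-1}\end{pmatrix}.$$
Then $G^2=I$. Also $LU=I+\lambda G$, because
$$\lambda^2C^2+(1-\lambda^2)I=M(I-\lambda G_0).$$
In the second summand we use an orthonormal basis of eigenvectors of $G_0$. Then $L$ and $U$ are triangular, and (4.3) shows that they satisfy i). Finally, (4.3) and $\|L_0\|\geq c(\lambda)^{-1}$ give $\|L\|\asymp\|L_0\|$. This proves iii). ∎

## 5. Operator pencils with prescribed ranges

### 5.1. From matrices to operators

Consider the compact sets
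$$\Lambda_j=\{\lambda\in\mathbb C:\ |\lambda|\leq j,\ |\lambda-1|\geq1/j,\ |\lambda+1|\geq1/j\},\qquad j\in\mathbb N.$$
Every $\lambda\neq\pm1$ belongs to $\Lambda_j$ for all large $j$.

**Lemma 5.1.** *Let $A\in\mathcal L(\mathcal H)^+$ have non-closed range, and let $\Gamma\subseteq[-1,1]$ be an at most countable set containing $\pm1$. Given $m\in\{1,2\}$ and real polynomials $p_j$, let $G_j,L_j,U_j$ be obtained from Proposition 4.4 with the data $m,p_j,\Lambda_j$. Then there is $B$ such that Hypotheses 3.1 hold and:*

*i) $\Sigma(A,B)$ consists of those $\lambda\neq0$ for which $-1/\lambda$ lies in the closure of $\Gamma\cup\bigcup_j\sigma(G_j)$;*

*ii) for $\mu\neq\pm1$ and $\lambda\notin\Sigma(A,B)$,*
$$\mathcal R(\mu)\subseteq\mathcal R(\lambda)\iff\limsup_{j\to\infty}\|L_j(\lambda)^{-1}L_j(\mu)\|<\infty.$$

*Proof.* Fix $j$. Let $D=\operatorname{diag}(d_1,d_2,\dots)$ have the size of $G_j$, with $0<d_{k+1}\leq qd_k$ for some $q\in(0,1)$. For $\lambda\in\Lambda_j$,
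$$D(I+\lambda G_j)D=(DL_jD^{-1})\,D^2\,(D^{-1}U_jD).$$
The two outer factors differ from the diagonal parts of $L_j$ and $U_j$ by $O(q)$, uniformly on $\Lambda_j$. So there is $q_j>0$ such that, for $q\leq q_j$, these factors and their inverses have norm at most $c(\lambda)$. Lemma 2.3 then gives
$$\big|\big(D(I+\lambda G_j)D\big)^*\big|\asymp DL_j(\lambda)L_j(\lambda)^*D,\qquad\lambda\in\Lambda_j. \tag{5.1}$$

Next, let $f(0)=0$ and $f(t)=2^k$ for $2^k\leq t<2^{k+1}$, $k\in\mathbb Z$. Put $A_1=f(A)$. Then $A^{1/2}=SA_1^{1/2}$, where $S$ is a positive invertible function of $A$. Since $R(A)$ is not closed, $A_1$ has a sequence of positive eigenvalues tending to zero.

Choose pairwise disjoint finite sets of these eigenvalues as follows. For each $\gamma\in\Gamma$ take a single eigenvalue $t_\gamma$. For each $j$ take as many eigenvalues as the size of $G_j$, so sparse that their square roots form a diagonal matrix $D_j$ as above with $q=q_j$. Pick one unit eigenvector for each chosen eigenvalue.

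Define $G$ on $\overline{R(A)}$ to be $\gamma$ on the eigenvector for $t_\gamma$, $G_j$ on the span of the $j$-th group, and zero on the orthogonal complement of all these vectors. Put $B=A^{1/2}GA^{1/2}$. Since $G$ is a selfadjoint contraction with $\pm1\in\sigma(G)$, Hypotheses 3.1 and item i) hold. Furthermore,
$$P(\lambda)=S\Big(A_0\oplus\bigoplus_{\gamma\in\Gamma}t_\gamma(1+\lambda\gamma)\oplus\bigoplus_jD_j(I+\lambda G_j)D_j\Big)S,$$
where $A_0$ is the restriction of $A_1$ to the orthogonal complement of the chosen vectors.

By Theorem 2.1 and Lemma 2.3, $\mathcal R(\mu)\subseteq\mathcal R(\lambda)$ holds if and only if every summand $\Pi$ in the parentheses satisfies $|\Pi(\mu)^*|\leq n|\Pi(\lambda)^*|$, with a common $n$. Let $\lambda\notin\Sigma(A,B)$. Then $\inf_\gamma|1+\lambda\gamma|>0$ and every $I+\lambda G_j$ is invertible. So $A_0$, the scalar summands and any finite number of matrix summands impose no condition.

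By (5.1), the remaining condition is that $L_j(\mu)L_j(\mu)^*\leq n'L_j(\lambda)L_j(\lambda)^*$ for all large $j$, with a common $n'$. This is ii). ∎

### 5.2. Varying the parameter in the plane and on the real line

Al-Shutnawi, Liu and Ma proved that the $\sigma$-convex sets are the convergence sets of power series with holomorphic coefficients [1, Theorem 3.17]. The next lemma is a variant for the functions $h_{2,p}$. It follows their idea of separating the compact pieces before approximating.

**Lemma 5.2.** *Let $E\subseteq\mathbb C$ be symmetric and $\sigma$-convex, with $[-1,1]\subseteq E$. There are real polynomials $p_j$ such that, for $\lambda\neq\pm1$,*
$$\sup_jh_{2,p_j}(\lambda)<\infty\iff\lambda\in E.$$

*Proof.* Every $h_{2,p}$ vanishes on $(-1,1)$, so we work in $\Omega=\mathbb C\setminus[-1,1]$. There the principal branch $\xi(\lambda)=(1-\lambda^{-2})^{-1/2}$ is holomorphic and has no zeros. It satisfies $\xi(\bar\lambda)=\overline{\xi(\lambda)}$ and
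$$h_{2,p}=|\operatorname{Re}(\xi\,p(w))|.$$

First, every symmetric open set $O$ is an increasing union of symmetric polynomially convex compact sets $O^{(n)}$. To see this, partition $O\cap\mathbb R$ into countably many half-open intervals, and the part of $O$ in the open upper half-plane into countably many half-open squares. Each piece is an increasing union of compact convex sets. Let $O^{(n)}$ be the union of the $n$-th compact sets of the first $n$ pieces, together with their conjugates.

Next, write $E\cap\Omega=\bigcup_{k\geq1}E_k$, with each $E_k$ compact, symmetric and polynomially convex (possibly empty). Such sets are obtained by intersecting the polynomially convex pieces of $E$ with compact intervals in $\Omega\cap\mathbb R$ and with closed discs in the open upper half-plane, and adding conjugates. Define
$$\nu(\lambda)=\min\{k:\lambda\in E_k\},\qquad O_k=\mathbb C\setminus(E_1\cup\dots\cup E_{k-1}),\qquad K_n=\bigcup_{k\leq n}\big(E_k\cap O_k^{(n)}\big),$$
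with $\min\varnothing=\infty$. The last union is disjoint, and $\nu=k$ on its $k$-th term. So $K_n$ is symmetric and polynomially convex, and $\nu$ is locally constant on $K_n$. The sets $K_n$ increase to $E\cap\Omega$.

The functions
$$\nu_n(\lambda)=\inf_{\mu\in\mathbb C}\big(\min\{\nu(\mu),n\}+n|\lambda-\mu|\big)$$
are continuous and satisfy $\nu_n\leq\min\{\nu,n\}$. If $\lambda\in\Omega\setminus E$, then $\lambda$ has positive distance from each $E_1\cup\dots\cup E_k$, and so $\nu_n(\lambda)\to\infty$.

Let $\Omega_n$ be nonempty compact sets increasing to $\Omega$. Given $\lambda_0\in\Omega_n$, the set $K=K_n\cup\{\lambda_0,\bar\lambda_0\}$ is polynomially convex, and $\min\{\nu,n\}$ is symmetric and locally constant on $K$. Extend its restriction to $K$ as a locally constant function near $K$, divide by $\xi$, and apply Proposition 2.4. We obtain a real polynomial $p$ with
$$|\xi\,p(w)-\min\{\nu,n\}|<1\quad\text{on }K.$$
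Thus $h_{2,p}\leq\nu+1$ on $K_n$, and $h_{2,p}>\nu_n-1$ near $\lambda_0$. By compactness, there is a finite family $\mathcal P_n$ of real polynomials with
$$\max_{p\in\mathcal P_n}h_{2,p}\leq\nu+1\ \text{ on }K_n,\qquad\max_{p\in\mathcal P_n}h_{2,p}>\nu_n-1\ \text{ on }\Omega_n.$$

List $\mathcal P_1,\mathcal P_2,\dots$ consecutively as $(p_j)$. If $\lambda\in E\cap\Omega$, then $h_{2,p_j}(\lambda)\leq\nu(\lambda)+1$ for all large $j$. If $\lambda\in\Omega\setminus E$, this sequence is unbounded. ∎

**Proposition 5.3.** *Let $A\in\mathcal L(\mathcal H)^+$ have non-closed range. Let $E\supseteq[-1,1]$ be symmetric and $\sigma$-convex, and let $\Sigma\subseteq\mathbb R$ be closed, with $\Sigma\cap[-1,1]=\{\pm1\}$. Then there is $B$ such that Hypotheses 3.1 hold and*
$$E_\subseteq(A,B)=E,\qquad\Sigma(A,B)=\Sigma,\qquad E_=(A,B)=E\setminus\Sigma.$$

*Proof.* Let $\Gamma$ be an at most countable dense subset of $\{-1/\lambda:\lambda\in\Sigma\}$ containing $\pm1$. Apply Lemma 5.1 with $m=2$ and the polynomials of Lemma 5.2. Since $G_j^2=I$, we get $\Sigma(A,B)=\Sigma$.

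The identity $L_j(0)U_j(0)=I$ shows that $L_j(0)$ is diagonal, so $\|L_j(0)^{\pm1}\|\leq c(0)$. By Lemma 5.1 ii) and Proposition 4.4 iii), for $\mu\neq\pm1$,
$$\mu\in E_\subseteq(A,B)\iff\limsup_j\|L_j(\mu)\|<\infty\iff\sup_jh_{2,p_j}(\mu)<\infty\iff\mu\in E.$$
The points $\pm1$ lie in both $E$ and $E_\subseteq(A,B)$. The formula for $E_=(A,B)$ follows from (3.3). ∎

We arrive at the main result.

**Theorem 5.4.** *Let $A\in\mathcal L(\mathcal H)^+$ have non-closed range. For $E\subseteq\mathbb C$, the following are equivalent:*

*i) $E=E_=(A',B')$ for some pair $A',B'$ satisfying Hypotheses 3.1 on some Hilbert space;*

*ii) $E=E_=(A,B)$ for some selfadjoint $B\in\mathcal L(\mathcal H)$ with $I_\geq(A,B)=[-1,1]$;*

*iii) $E$ is symmetric and $\sigma$-convex, and $E\cap[-1,1]=(-1,1)$.*

*Proof.* Clearly ii) implies i), and i) implies iii) by Proposition 3.3. Given iii), apply Proposition 5.3 to $E\cup\{\pm1\}$ and $\Sigma=\{\pm1\}$. ∎

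The same construction settles the whole pattern of inclusions for real parameters.

**Theorem 5.5.** *Let $\preceq$ be a relation on $\mathbb R$. The following are equivalent:*

*i) for some pencil satisfying Hypotheses 3.1, $\mu\preceq\lambda$ holds exactly when $\mathcal R(\mu)\subseteq\mathcal R(\lambda)$;*

*ii) there are an $F_\sigma$ set $E$ with $[-1,1]\subseteq E\subseteq\mathbb R$, and a closed set $\Sigma\subseteq\mathbb R$ with $\Sigma\cap[-1,1]=\{\pm1\}$, such that*
$$\mu\preceq\lambda\iff\mu=\lambda\ \text{ or }\ (\mu,\lambda)\in E\times(E\setminus\Sigma).$$

*In i), $A$ may be any given positive semidefinite operator with non-closed range.*

*Proof.* Given i), take $E=E_\subseteq(A,B)\cap\mathbb R$ and $\Sigma=\Sigma(A,B)$, and use Proposition 3.4. Given ii), use Proposition 5.3 and then Proposition 3.4. ∎

**Example 5.6.** Fix $A\in\mathcal L(\mathcal H)^+$ with non-closed range.

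i) Taking $E=[-1,1]$ in Proposition 5.3 gives a pencil with $\mathcal R(\lambda)\not\subseteq\mathcal R(0)$ for every complex $\lambda\notin[-1,1]$. For this pencil, neither part of [7, Corollary 3.6] extends to a single further parameter.

ii) Taking $E=(-1,1)\cup i\mathbb Q$ in Theorem 5.4 gives a pencil such that, for real $t$, $R((A+itB)^{1/2})=R(A^{1/2})$ exactly when $t$ is rational. With $E=\mathbb C\setminus\{\pm1,\pm i\}$, the equality fails only for $t=\pm1$. So the set of $t$ at which it holds need not be open, closed or connected.

iii) The union of $(-1,1)$, a Sierpiński triangle in the open upper half-plane, and its conjugate is a symmetric $F_\sigma$ set. It is not $\sigma$-convex, so it is never of the form $E_=(A,B)$.

### 5.3. Varying the parameter along the imaginary half-line

For $t\geq0$ the operator $A+itB$ is accretive, so $\mathcal R(it)=R((A+itB)^{1/2})$. We show that nothing like Proposition 3.4 holds for these parameters.

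A preorder is a reflexive and transitive relation. The next lemma is a version, with continuous functions, of Rosendal's representation of $\sigma$-compact preorders by boundedness conditions [14].

**Lemma 5.7.** *Let $\preceq$ be a preorder on $[0,\infty)$ whose graph is an $F_\sigma$ set. There are continuous functions $f_j:[0,\infty)\to\mathbb R$, with $f_j(0)=0$, such that*
$$s\preceq t\iff\sup_j\big(f_j(s)-f_j(t)\big)<\infty.$$

*Proof.* Write the graph as an increasing union of compact sets $C_k$, $k\geq1$. For $n\in\mathbb N$, let $d_n(s,t)$ be the infimum of
$$\sum_{l=1}^rk_l+n\sum_{l=0}^r|t_l-s_{l+1}|$$
over all $r\geq0$ and all chains of pairs $(s_l,t_l)\in C_{k_l}$, $1\leq l\leq r$, where $t_0=s$ and $s_{r+1}=t$. Concatenation of chains gives the triangle inequality for $d_n$. Since $0\leq d_n(s,t)\leq n|s-t|$, it follows that $d_n$ is continuous.

If $(s,t)\in C_k$, then $d_n(s,t)\leq k$ for all $n$. Conversely, suppose that $d_n(s,t)<k$ for all $n$ and some integer $k$. For each $n$ there is a chain of at most $k$ pairs, all in $C_k$, with $\sum_l|t_l-s_{l+1}|\leq k/n$. Along a subsequence the number of pairs is constant and the pairs converge. The limit chain has no gaps, so $s\preceq t$. Hence
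$$s\preceq t\iff\sup_nd_n(s,t)<\infty.$$

Let $(f_j)$ enumerate the functions $s\mapsto d_n(s,q)-d_n(0,q)$, with $n\in\mathbb N$ and $q\geq0$ rational. By the triangle inequality and continuity,
$$\sup_q\big(d_n(s,q)-d_n(t,q)\big)=d_n(s,t),$$
and the assertion follows. ∎

**Theorem 5.8.** *Let $\preceq$ be a relation on $[0,\infty)$. The following are equivalent:*

*i) for some pair $A,B$ satisfying Hypotheses 3.1 and all $s,t\geq0$,*
$$s\preceq t\iff R\big((A+isB)^{1/2}\big)\subseteq R\big((A+itB)^{1/2}\big);$$

*ii) $\preceq$ is a preorder whose graph is an $F_\sigma$ set.*

*In i), $A$ may be any given positive semidefinite operator with non-closed range.*

*Proof.* By (3.2), i) implies ii). Assume ii), and take the functions $f_j$ of Lemma 5.7.

The Weierstrass theorem, applied to the odd extension of $f_j$, gives a real polynomial $r_j$ with $|t\,r_j(-t^2)-f_j(t)|<1$ on $[0,j]$. By Proposition 2.4, there is a real polynomial $p_j$ with
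$$|p_j(w)-(1+\lambda)r_j(\lambda^2)|<1\quad\text{on the segment }[-ij,ij].$$
Since $|w(it)|\leq1$ and $(1+\lambda)w=\lambda$, we obtain
$$|h_{1,p_j}(it)-f_j(t)|<2,\qquad0\leq t\leq j. \tag{5.2}$$

Apply Lemma 5.1 with $m=1$, these polynomials and $\Gamma=\{\pm1\}$. Fix $s,t\geq0$, and note that $it\notin\Sigma(A,B)$. Put
$$\delta_j=h_{1,p_j}(is)-h_{1,p_j}(it).$$
For large $j$, the number $\|L_j(it)^{-1}L_j(is)\|^2$ is the least $C$ such that
$$L_j(is)L_j(is)^*\leq C\,L_j(it)L_j(it)^*.$$
By Proposition 4.4 ii), it is comparable to $\|\exp(2\delta_jQ_j)\|$ uniformly in $j$, where $0\leq Q_j\leq I$ and $\|Q_j\|\geq1/2$. This norm is at most $1$ if $\delta_j\leq0$, and lies between $e^{\delta_j}$ and $e^{2\delta_j}$ otherwise.

Therefore $\mathcal R(is)\subseteq\mathcal R(it)$ if and only if $\sup_j\delta_j<\infty$. By (5.2) and Lemma 5.7, this means that $s\preceq t$. ∎

**Example 5.9.** The relation $s-t\in\mathbb Q$ yields a pencil for which $\mathcal R(is)$ and $\mathcal R(it)$, $s,t\geq0$, coincide when $s-t$ is rational and are incomparable otherwise. The orders $\leq$ and $\geq$ yield strictly increasing and strictly decreasing chains of ranges.

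## 6. On the regularization parameter

In [7, Section 4], the regularization of an indefinite least squares problem leads to the pencil $T^\#T+\rho V^\#V$. Here $T$ and $V$ are closed range operators from $\mathcal H$ into Krein spaces, and $\#$ denotes the adjoint. By [7, Lemma 3.4], the seminorms
$$\|x\|_\rho=\big\|\,|T^\#T+\rho V^\#V|^{1/2}x\big\|$$
are mutually equivalent for $\rho$ in the interior of the admissible interval $[\rho_-,\rho_+]=I_\geq(T^\#T,V^\#V)$.

When $\rho_-<\rho_+$, Section 3 shows that their equivalence classes on the whole real line consist of one $F_\sigma$ set and singletons. Outside the admissible interval, this $F_\sigma$ set is arbitrary.

**Corollary 6.1.** *Let $\mathcal H$ be infinite-dimensional, and let $\rho_-<\rho_+$ with $0\notin[\rho_-,\rho_+]$. Let $E\subseteq\mathbb R$ be an $F_\sigma$ set with $E\cap[\rho_-,\rho_+]=(\rho_-,\rho_+)$. There are injective closed range operators $T$ and $V$ from $\mathcal H$ into a Krein space such that:*

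*i) $T^\#T$ and $V^\#V$ are indefinite, and the admissible interval is $[\rho_-,\rho_+]$;*

*ii) for real $\rho\neq\rho'$, the seminorms $\|\cdot\|_\rho$ and $\|\cdot\|_{\rho'}$ are equivalent if and only if $\rho,\rho'\in E$.*

*Proof.* Theorem 5.4 and an affine change of parameter give selfadjoint $A',B'\in\mathcal L(\mathcal H)$ with $I_\geq(A',B')=[\rho_-,\rho_+]$, such that the range of $|A'+\rho B'|^{1/2}$ has its interior value exactly for $\rho\in E$. Both operators are indefinite, by (3.1) and $\pm1\in\sigma(G)$, since $\rho=0$ lies outside the interval.

Give $\mathcal H\times\mathcal H$ the indefinite inner product $[(x,y),(x',y')]=\langle x,x'\rangle-\langle y,y'\rangle$. For $k>\max\{\|A'\|,\|B'\|\}$, put
$$Tx=\big((A'+k)^{1/2}x,\ k^{1/2}x\big),\qquad Vx=\big((B'+k)^{1/2}x,\ k^{1/2}x\big).$$
These operators are bounded below, $T^\#T=A'$ and $V^\#V=B'$. Item ii) follows from Proposition 3.4. ∎

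The operator $V$ in this construction is not surjective. The corollary thus concerns the closed range setting of [7, Section 4], without the surjectivity assumed in some statements there.
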